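# Do particle filters recover? Permanent failure and time-uniform convergence in the standard tracking models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerber (2025) showed that a particle filter (PF) with a fixed number $N$ of particles fails infinitely often. We determine whether it recovers from these failures in kinematic models, where the state consists of a position in $\mathbb R^d$ and its first $k-1$ derivatives. The exact filter is exponentially stable in all these models, but the bootstrap PF obeys a dichotomy governed by $k$ and by the covariance $\Sigma_{12}$ between the position noise and the velocity noise. If $k\ge3$, or if $k=2$ and $\Sigma_{12}\le0$, then for every $N\geq 2$ the PF almost surely loses the target for good. If $k=1$, or if $k=2$ and $\Sigma_{12}>0$, a PF with enough particles keeps recovering. In this second case, when the noise in the data is bounded, the error is $O(N^{-1/2})$ uniformly in time, although the signal is not ergodic. We obtain the same rate for stable observable linear Gaussian models. Thus, for linear Gaussian models, the stability condition conjectured by Caffarel, Del Moral and de Montella to characterize time-uniform convergence is sufficient but not necessary.

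## 1 Introduction

### 1.1 Context

A PF used for positioning or tracking must approximate the filtering distributions $(\hat\eta_t)_{t\ge1}$ over a very long period. The usual guarantee for its estimates $(\hat\eta_t^N)_{t\ge1}$ is
$$\lim_{N\to\infty}\sup_{t\ge1}\mathbb E\big|\hat\eta_t^N(f)-\hat\eta_t(f)\big|=0.\tag{1}$$
Gerber (2025) observed that this does not prevent failures. Even for a scalar linear Gaussian model with $y_t=0$ for all $t$, the error is almost surely large at infinitely many times. Since failures are certain, the safety of a PF depends on what follows one: the algorithm may find the target again, or it may never do so.

Guarantees of the form (1) were first obtained under strong mixing (Del Moral and Guionnet, 2001). On non-compact spaces, van Handel (2009) proves a time-averaged version for ergodic signals, while Whiteley (2013) and Douc et al. (2014) control asymptotic variances.

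Caffarel et al. (2024) prove (1) with a rate $N^{-\beta/2}$, $\beta\le1$, and show that it can fail for an unstable drift matrix. They conjecture that, for potential wells centred at the origin, stability of the signal is necessary and sufficient for (1). Del Moral, Gerber and Jasra (2026) reach the rate $N^{-1/2}$ for time-homogeneous models. Both works assume a geometric drift condition for the signal, together with a monotonicity condition linking the likelihood to the Lyapunov function. For non-ergodic signals, uniform bounds are known for truncated or specially designed filters with accurate observations (Oudjane and Rubenthaler, 2005; Heine and Crisan, 2008).

These results leave out the bootstrap PF for the random walk, constant velocity and constant acceleration models, which are the basic models of target tracking (Bar-Shalom et al., 2001). All the eigenvalues of their drift matrices equal one.

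### 1.2 Contributions of the paper

We settle the question for kinematic models of every order $k$, in every spatial dimension, and for every non-degenerate noise covariance $\Sigma$ common to the axes.

First, if $k\ge3$, or if $k=2$ and $\Sigma_{12}\le0$, the PF is accurate at only finitely many times, however large $N$ is (Theorem 1). This holds even when the model is correctly specified and all particles start at the true state. Sequential quasi-Monte Carlo (SQMC), which is safe in the example of Gerber (2025), does not remove the problem (Proposition 1).

Second, in all the remaining cases (1) holds with rate $N^{-1/2}$ when the noise in the data is bounded (Theorem 2). The proof also covers stable signals, with no monotonicity condition. For Gaussian data we prove that the PF is accurate a positive fraction of the time (Theorem 3).

The proofs reduce a lost PF to a relay feedback system. Several ingredients have known counterparts:

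- A relay with a linear switching rule cannot globally stabilize three or more integrators (Fuller, 1969; Sussmann and Yang, 1991). We need a version for vector positions that withstands noise, and obtain it from virial identities.
- The collapse of the weights onto one particle is familiar in high dimension (Bengtsson et al., 2008). The resulting dynamics is that of a $(1,N)$ evolution strategy (Beyer, 2001).
- The last step in the proof of Theorem 2 uses the standard telescoping sum of Del Moral (2004). As in Del Moral, Gerber and Jasra (2026), it relies on keeping a fixed fraction of the particles in a compact set.

### 1.3 Notation and organization of the paper

We write $B(x,K)$ for the closed ball with centre $x$ and radius $K$, and $B(K)=B(0,K)$. The discrepancy $\|\pi_1-\pi_2\|_{\rm D}\le1$ is the supremum of $|\pi_1(I)-\pi_2(I)|$ over axis-parallel boxes $I$. The $L^2(\mathbb P)$ norm is $\|\cdot\|_2$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend neither on $N$ nor on time.

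Section 2 defines the models and algorithms, and Section 3 states the results. Section 4 derives the theorems from two key lemmas, which are proved in Section 5.

## 2 Model and filtering algorithms

### 2.1 The model

We consider the state-space model
$$X_0=0,\qquad X_t=AX_{t-1}+W_t,\qquad Y_t=HX_t+W'_t,\qquad t\ge1,\tag{2}$$
with independent noises $W_t\sim\mathcal N(0,\Gamma)$ and $W'_t\sim\mathcal N(0,\mathrm{Id})$. Throughout, $A$ is invertible, $\Gamma$ is positive definite, and $(A,H)$ is observable. Thus $x\mapsto(HA^jx)_{0\le j<k}$ is injective for some integer $k$.

The model is *kinematic of order $k$* if $x=(x_1,\dots,x_k)\in(\mathbb R^d)^k$ and
$$A=A_0\otimes I_d,\qquad\Gamma=\Sigma\otimes I_d,\qquad Hx=x_1,$$
where $A_0$ is upper triangular with ones on its diagonal and on its first superdiagonal. The unit sampling period and unit observation variance are only a choice of scale.

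The observations come from a target $x_t^\star$:
$$x_0^\star=0,\qquad x_t^\star=Ax_{t-1}^\star+w_t,\qquad y_t=Hx_t^\star+z_t.$$
Here $(w_t)$ and $(z_t)$ are independent i.i.d. sequences, which we call the data. We always assume one of the following.

- **(G)** $w_t\sim\mathcal N(0,\Gamma)$ and $z_t\sim\mathcal N(0,\mathrm{Id})$, so that the model is correctly specified.
- **(B)** $w_t$ and $z_t$ are centred and bounded. This includes the case $y_t\equiv0$.

In both cases $\hat\eta_t$ is the law of $X_t$ given $Y_1=y_1,\dots,Y_t=y_t$ under (2).

### 2.2 Particle filters and sequential quasi-Monte Carlo

**Algorithm 1 (bootstrap PF).** Set $\hat X_0^n=0$ for $1\le n\le N$. For $t\ge1$:

1. Set $X_t^n=A\hat X_{t-1}^n+W_t^n$, with independent $W_t^n\sim\mathcal N(0,\Gamma)$.
2. Let $\hat\eta_t^N$ give $X_t^n$ a mass proportional to $\exp(-|HX_t^n-y_t|^2/2)$.
3. Draw $\hat X_t^1,\dots,\hat X_t^N$ independently from $\hat\eta_t^N$.

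SQMC (Gerber and Chopin, 2015) replaces the independent draws by a scrambled point set. The first coordinate selects the ancestors, by inversion along a Hilbert curve. The other coordinates produce the $W_t^n$, through the normal quantile function and the lower Cholesky factor of $\Gamma$. We assume that the points are distinct in each coordinate. They are randomized by nested uniform scrambling (Owen, 1995), independently across coordinates and times.

## 3 Main results

We distinguish two classes of models.

- **(L)** The model is kinematic, with $k\ge3$, or with $k=2$ and $\Sigma_{12}\le0$.
- **(R)** The model is kinematic with $k=1$, or kinematic with $k=2$ and $\Sigma_{12}>0$, or $A$ has spectral radius less than one.

For $\kappa\in(0,1)$, the set of times at which the PF is accurate is
$$\mathcal T_\kappa=\{t\ge1:\|\hat\eta_t^N-\hat\eta_t\|_{\rm D}\le\kappa\}.$$

### 3.1 Permanent failure

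**Theorem 1.** *Assume (L), and (G) or (B). For all $N\ge2$, $K>0$ and $\kappa\in(0,1)$,*
$$\sum_{t\ge1}\mathbb E\big[\hat\eta_t^N(B(x_t^\star,K))\big]<\infty\qquad\text{and}\qquad\mathbb E|\mathcal T_\kappa|<\infty.$$
*In particular, $\|\hat\eta_t^N-\hat\eta_t\|_{\rm D}\to1$ almost surely as $t\to\infty$. Under (G), we have $\mathbb E|\mathcal T_\kappa|\le\exp\{C(\log3N)^C\}$, where $C$ depends only on $\kappa$ and the model.*

**Proposition 1.** *Assume (L), (G) and $d=1$. Then Theorem 1, without its last sentence, also holds for SQMC.*

#### 3.1.1 Some remarks

Theorem 1 covers every constant acceleration model of Section 2.1. It also covers the constant velocity model with diagonal $\Sigma$, which is the local linear trend model of Harvey (1989).

In the example of Gerber (2025), a number of particles of order $\log T$ suffices for $T$ accurate steps. Under (L) and (G), no power of $\log T$ suffices.

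### 3.2 Time-uniform convergence and recovery

**Theorem 2.** *Assume (R) and (B). There is a constant $C$ such that*
$$\mathbb E\big[|\hat\eta_t^N(f)-\hat\eta_t(f)|^2\big]\le C/N$$
*for all $N\geq 1$, all $t\ge1$ and all measurable $f$ with $|f|\le1$. The function $f$ may depend on the data.*

**Theorem 3.** *Assume (R), and (G) or (B). For each $\kappa\in(0,1)$ and all sufficiently large $N$, the set $\mathcal T_\kappa$ almost surely has positive lower density.*

**Corollary 1.** *For a kinematic model under (B), the convergence (1) holds uniformly over the functions $f$ of Theorem 2 if and only if $k=1$, or $k=2$ and $\Sigma_{12}>0$. When it holds, the error is $O(N^{-1/2})$.*

For the necessity, take $f$ to be the indicator of $B(x_t^\star,K)$ with $K$ large. By Lemma 4 below, $\hat\eta_t(f)\ge1/2$ for all $t$, while $\mathbb E\hat\eta_t^N(f)\to0$ by Theorem 1.

#### 3.2.1 Some remarks

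When $y_t\equiv0$, Algorithm 1 is diffusion Monte Carlo with proportional selection in a quadratic well centred at the origin. For the models (2) and bounded test functions, Theorem 2 proves the sufficiency in the conjecture of Caffarel et al. (2024) and disproves the necessity. By Corollary 1, no condition on $(A,H)$ alone can characterize (1).

The following heuristic explains the threshold. Far from the target, only the particle with the most favourable position noise survives resampling. The position is therefore pushed towards the target by about $\sqrt{2\Sigma_{11}\log N}$ per step, whatever the size of the error. A particle with a better velocity is eliminated before this advantage can show in its position. The velocity is thus corrected only through its correlation with the position noise.

Theorem 3 does not assert (1). We make no claim about time-uniform convergence under (R) and (G).

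## 4 Proof of Theorems 1, 2 and 3

### 4.1 Preliminary results: The cloud of errors

From now on, all states and measures at time $t$ are translated by $-x_t^\star$. Put
$$\xi_t^n=X_t^n-x_t^\star,\qquad\hat\xi_t^n=\hat X_t^n-x_t^\star,\qquad\omega_t^n=W_t^n-w_t.$$
Then $\xi_t^n=A\hat\xi_{t-1}^n+\omega_t^n$. This particle has *residual* $R_t^n=|H\xi_t^n-z_t|$ and weight $G_t(\xi_t^n)$, where $G_t(x)=e^{-|Hx-z_t|^2/2}$.

The *cloud* $\Xi_t=(\hat\xi_t^n)_{n\le N}$ is a time-homogeneous Markov chain for the filtration $(\mathcal F_t)$ generated by the data and the algorithm. Let $\mu_t$ be its empirical measure, and let $|\Xi_t|=\max_n|\hat\xi_t^n|$. In the two key lemmas, the initial cloud is arbitrary.

**Lemma 1.** *Assume (L), and fix $K>0$ and $N\ge2$. There is a $p>0$ with the following property. If $\Xi_0$ meets $B(K)$, then with probability at least $p$ no $\Xi_t$ with $t>k$ meets $B(K)$. Under (G) one can take $p=\exp\{-C(\log3N)^C\}$, with $C$ depending on $K$.*

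**Lemma 2.** *Assume (R). There is a constant $C$ such that, for $N\ge C$ and $K_N=(\log N)^C$, the time $\tau_N=\inf\{t\ge0:|\Xi_t|\le K_N\}$ satisfies $\|\tau_N\|_2\le N(1+|\Xi_0|^2)$.*

### 4.2 Preliminary results: Estimates over finite windows

If $\xi_u=A\xi_{u-1}+\omega_u$ for $s<u\le s+k$, observability and invertibility give
$$\max_{s\le u\le s+k}|\xi_u|\le C\max_{s<u\le s+k}\big(|H\xi_u|+|\omega_u|\big).\tag{3}$$

**Lemma 3.** *There is a constant $C_\star$ such that, for $D\ge1$,*
$$\mathbb P\big(\Xi_s,\dots,\Xi_{s+k-1}\text{ all meet }B(D),\ |\Xi_{s+k}|>C_\star D\ \big|\ \mathcal F_s\big)\le CN^2e^{-cD^2}.$$

*Proof.* Except with probability $CNe^{-cD^2}$, all the $|\omega_u^n|$ and $|z_u|$ with $s<u\le s+k$ are at most $D$. At each such time, some particle then has residual at most $C_1D$. Hence a particle with residual above $2C_1D$ is selected with probability at most $N^2e^{-3C_1^2D^2/2}$. If none is selected, apply (3) to each line of descent. ∎

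Given the data, define
$$Q_u(x,dx')=\mathcal N(Ax-w_u,\Gamma)(dx')\,G_u(x'),\qquad Q_{s,t}=Q_{s+1}\cdots Q_t.$$
Let $h_{s,t}=Q_{s,t}1$ and $\phi_{s,t}(\mu)=\mu Q_{s,t}/\mu(h_{s,t})$, so that $\hat\eta_t=\phi_{0,t}(\delta_0)$. In the next two lemmas, $j=t-s\ge1$ and $D=1+\max_{s<u\le t}(|w_u|+|z_u|)$.

**Lemma 4.** *We have $Q_{s,t}(x,\cdot)=h_{s,t}(x)\,\mathcal N(J_jx+\alpha_{s,t},P_j)$, and there is a $\lambda\in(0,1)$ such that:*

1. *$c\,\mathrm{Id}\le P_j\le C\,\mathrm{Id}$, $\|J_j\|\le C\lambda^j$ and $|\alpha_{s,t}|\le C\sum_{u=s+1}^t\lambda^{t-u}(|w_u|+|z_u|)$;*
2. *$e^{-C(jD^2+|x|^2)}\le h_{s,t}(x)\le1$;*
3. *if $j\ge k$, then $e^{-C(D^2+|x|^2)}\le h_{s,t}(x)/h_{s,t}(0)\le e^{CD^2-c|x|^2}$.*

*Consequently, if $j\ge k$ and $\mu(B(K))\ge\theta$, then*
$$\|\phi_{s,t}(\mu)-\mathcal N(\alpha_{s,t},P_j)\|_{\rm tv}\le\theta^{-1}\lambda^je^{C(D^2+K^2)}.\tag{4}$$

*Proof.* Given $x_s=x$, the weighted path $(x_{s+1},\dots,x_t)$ has density proportional to $e^{-\mathcal J/2}$, where
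$$\mathcal J=\sum_{u=s+1}^t\Big(|\Gamma^{-1/2}(x_u-Ax_{u-1}+w_u)|^2+|Hx_u-z_u|^2\Big).$$
Integrating only over paths in $B(1)$ gives the lower bound in item 2. The upper bound holds because $G_u\le1$.

By (3), for $j\ge k$ the quadratic part of $\mathcal J$ is comparable to $\sum_{u=s}^t|x_u|^2$. The precision matrix $\Pi$ of the path is therefore block tridiagonal with spectrum in $[c,C]$. This also holds for the finitely many $j<k$. The expansion $\Pi^{-1}=C^{-1}\sum_i(\mathrm{Id}-\Pi/C)^i$ shows that the $(u,u')$ block of $\Pi^{-1}$ is $O(\lambda^{|u-u'|})$, as in Demko et al. (1984).

The mean of the path is $\Pi^{-1}$ applied to a vector whose $u$th block is $O(|w_u|+|w_{u+1}|1_{u<t}+|z_u|)$, plus $\Gamma^{-1}Ax$ in the first block. This gives item 1.

Next, $\log\{h_{s,t}(x)/h_{s,t}(0)\}=\beta\cdot x-x^\top\Lambda x/2$. Here $x^\top\Lambda x$ is the minimum over paths of the quadratic part of $\mathcal J$, so it is comparable to $|x|^2$. Also $\beta=A^\top\Gamma^{-1}(\bar x_{s+1}+w_{s+1})=O(D)$, where $\bar x$ is the mean path for $x=0$. This gives item 3.

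Finally, the left side of (4) is at most $C\lambda^j\mu(|x|h_{s,t})/\mu(h_{s,t})$, and item 3 applies. ∎

**Lemma 5.** *Condition on $\mathcal F_s$ and on all the data, and suppose that $\mu_s(B(K))\ge\theta$. For $|f|\le1$ and $\gamma>0$,*
$$\mathbb P\big(|\mu_t(f)-\phi_{s,t}(\mu_s)(f)|>\gamma\big)\le4\exp\big\{-N\gamma^2\theta^2e^{-C(jD^2+K^2)}\big\}.$$
*The same bound holds with $\hat\eta_t^N$ in place of $\mu_t$.*

*Proof.* Let $\mathcal Z_u=\prod_{i=s+1}^uN^{-1}\sum_nG_i(\xi_i^n)\le1$. Then $\mathcal Z_u\mu_u(Q_{u,t}f)$ is a martingale in $u$. Each of its increments splits into a mutation term and a resampling term. Each such term is a centred average of $N$ conditionally independent variables with values in $[-1,1]$. By Hoeffding's lemma,
$$\mathbb P\big(|\mathcal Z_t\mu_t(f)-\mu_sQ_{s,t}f|>\gamma\big)\le2e^{-N\gamma^2/(4j)}.$$
Apply this to $f$ and to $1$, and bound $\mu_s(h_{s,t})$ from below by Lemma 4(2). For $\hat\eta_t^N$, omit the last resampling term. ∎

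### 4.3 Proof of Theorem 1

By Lemma 1 and the strong Markov property, the expected number of times at which $\Xi_t$ meets $B(K)$ is at most $(k+1)/p$. Since $\mathbb E\hat\eta_t^N(B(K))=\mathbb E\mu_t(B(K))$, we obtain
$$\sum_t\mathbb E\hat\eta_t^N(B(K))\le(k+1)/p.\tag{5}$$

We have $\hat\eta_t=\mathcal N(\alpha_{0,t},P_t)$ with $P_t\le C\,\mathrm{Id}$. Hence there is a $K'$, depending on $\kappa$, such that
$$t\in\mathcal T_\kappa\implies\hat\eta_t^N(B(\alpha_{0,t},K'))\ge(1-\kappa)/2.$$
Under (B), $\alpha_{0,t}$ is bounded. Under (G), it is the error of the Kalman filter. It then has law $\mathcal N(0,P_t)$ and is independent of $y_1,\dots,y_t$ and of the random inputs of the algorithm. In particular, it is independent of the event $\{t\in\mathcal T_\kappa\}$. In both cases,
$$\mathbb P(t\in\mathcal T_\kappa)\le2\,\mathbb P(t\in\mathcal T_\kappa,\ |\alpha_{0,t}|\le C)\le\frac4{1-\kappa}\,\mathbb E\hat\eta_t^N(B(K'+C)).$$
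Summing over $t$ and using (5) proves the theorem. ∎

### 4.4 Proof of Theorem 2

We may assume that $N$ is large. Under (B), the quantity $D$ is bounded. Fix $K\ge1$ such that $\mathcal N(\alpha_{s,t},P_{t-s})(B(K))\ge0.9$ for all $s<t$. Let $\mathcal G$ be the set of clouds with $\mu(B(K))\ge1/2$ and $|\Xi|\le N$. Note that $\Xi_0\in\mathcal G$.

*Step 1: Leaving $\mathcal G$ is exponentially unlikely.* Let $j(\theta)=\lceil C_2\log(3/\theta)\rceil$, with $C_2$ large. If $\mu_s(B(K))\ge\theta$ and $j\ge j(\theta)$, then
$$\mathbb P(\Xi_{s+j}\notin\mathcal G\mid\mathcal F_s)\le C\exp(-N\theta^2e^{-Cj}).\tag{6}$$
Indeed, outside an event of this probability, (4) and Lemma 5 give $\mu_u(B(K))\ge1/2$ for $s+j-k\le u\le s+j$. Lemma 3, with radius $N/C_\star$, then bounds $|\Xi_{s+j}|$.

*Step 2: Returning takes subexponential time.* Start from a cloud with $|\Xi|\le K_N$, and fix a small $\delta>0$. The first $\lceil N^{1-\delta}\rceil$ mutated particles all fall in $B(1)$ with probability at least $\exp(-CK_N^2N^{1-\delta})$. Their total normalized weight is then at least $2\theta$, where $\theta=cN^{-\delta}$. By Chebyshev's inequality, the resampled cloud then satisfies $\mu(B(1))\ge\theta$ with probability at least $1/2$.

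Choose $\delta$ so that $N\theta^2e^{-Cj(\theta)}\to\infty$. By (6), the chain is in $\mathcal G$ after $1+j(\theta)$ steps with probability at least $p_N=e^{-o(N)}$.

If this attempt fails, wait until $|\Xi|\le K_N$ and try again. After $O(\log N)$ steps, $|\Xi|$ has fourth moment at most $N^C$. By Lemma 2, the duration of an attempt and the following wait therefore has conditional $L^2$ norm at most $N^C$. Let $T^+$ be the first positive time at which the chain is in $\mathcal G$. Uniformly over initial clouds in $\mathcal G$,
$$\|T^+\|_2\le N^C\Big(1+\sum_{i\ge0}(1-p_N)^{i/2}\Big)=e^{o(N)}.\tag{7}$$

*Step 3: The cloud is in $\mathcal G$ with high probability at each time.* We claim that
$$\sup_t\mathbb P(\Xi_t\notin\mathcal G)\le Ce^{-cN}.\tag{8}$$
Let $j_1=j(1/2)$. For $t<j_1$, use Lemma 5 with $s=0$ and Gaussian tail bounds. For $t\ge j_1$, decompose according to the last time $s\le t-j_1$ at which $\Xi_s\in\mathcal G$, and put $n=t-j_1-s$.

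Each term with $n<j_1$ is at most $Ce^{-cN}$ by (6). If $n\ge j_1$, the chain avoids $\mathcal G$ during $(s,s+n]$. By (6) and (7), this has probability at most $\min(Ce^{-cN},e^{o(N)}n^{-2})$. Summing over $n$ gives (8).

*Step 4: Conclusion.* Let $s=\max(0,t-N)$ and $\pi_u=\phi_{u-1,u}(\mu_{u-1})$. Then
$$\hat\eta_t^N-\hat\eta_t=(\hat\eta_t^N-\mu_t)+\sum_{u=s+1}^t\big\{\phi_{u,t}(\mu_u)-\phi_{u,t}(\pi_u)\big\}+\big\{\phi_{s,t}(\mu_s)-\phi_{s,t}(\hat\eta_s)\big\}.$$
Evaluate this identity at $f$. The first term has $L^2$ norm at most $N^{-1/2}$. The last term vanishes if $s=0$, and otherwise has norm at most $Ce^{-cN}$ by (4) and (8).

For the $u$th term of the sum, put $\bar h=h_{u,t}/h_{u,t}(0)$. Let $\bar f$ be the function $Q_{u,t}f/h_{u,t}$ minus its value at $0$. The term equals
$$\frac1{\pi_u(\bar h)}\Big\{(\mu_u-\pi_u)(\bar h\bar f)-\frac{\mu_u(\bar h\bar f)}{\mu_u(\bar h)}(\mu_u-\pi_u)(\bar h)\Big\}.$$
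Lemma 4 gives $\bar h\le C$ and $|\bar h\bar f|\le C\lambda^{t-u}$ everywhere, and $\bar h\ge c$ on $B(K)$. If $\Xi_{u-1}$ and $\Xi_u$ are in $\mathcal G$, both denominators are at least $c$. By Lemma 5 with $j=1$ and by (8), the term has $L^2$ norm at most $C\lambda^{t-u}N^{-1/2}+Ce^{-cN}$. Summing over at most $N$ values of $u$ proves the theorem. ∎

### 4.5 Proof of Theorem 3

By Lemma 2, the gaps between successive visits to $\{|\Xi|\le K_N\}$ have bounded conditional second moments. By the martingale strong law, these visits have lower density at least some deterministic $2\gamma_N>0$.

Put $\bar e_t=\sum_{u\le t}\lambda^{t-u}(|w_u|+|z_u|)$. Its time averages have limit superior at most $C$. Thus, for some $K'_N$, the times at which both $|\Xi_t|\le K_N$ and $\bar e_t\le K'_N$ have lower density at least $\gamma_N$.

Consider such a time $t$, and choose $j'\ge1$ with $\lambda^{j'}K'_N\le1$. With conditional probability bounded below by a constant depending on $N$, the next $j'$ data pairs have norm at most $C$ and the next $j'$ clouds lie in $B(1)$. At time $s=t+j'$, both $\mu_s$ and $\hat\eta_s$ then give mass at least $1/2$ to a ball whose radius does not depend on $N$.

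For the window $(s,s+j]$, we have $D^2\le C\log j$ with probability at least $3/4$. By (4), we can choose $j$, independently of $N$, so that on this event
$$\|\phi_{s,s+j}(\mu_s)-\hat\eta_{s+j}\|_{\rm tv}\le\kappa/4.$$
The marginal quantiles of $\hat\eta_{s+j}$ provide a family of at most $C_\kappa$ boxes such that every box lies between two members whose masses differ by at most $\kappa/4$. Apply Lemma 5 to this family. For large $N$, we find that $s+j\in\mathcal T_\kappa$ with conditional probability at least $1/2$.

The martingale strong law, applied along each residue class modulo $j+j'$, completes the proof. ∎

## 5 Proof of Lemmas 1 and 2 and of Proposition 1

### 5.1 Additional notation

Except for the stable case of Lemma 2, the model is now kinematic. Replacing $x_i$ by $H(A-\mathrm{Id})^{i-1}x$, we may assume that $(Ax)_i=x_i+x_{i+1}$, with $x_{k+1}=0$. This change of coordinates preserves the kinematic form, and it is the identity for $k\le2$.

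Let $g$ be the first column of $\Sigma$ divided by $\sqrt{\Sigma_{11}}$. Write
$$W_t^n=g\otimes Z_t^n+V_t^n,$$
where $Z_t^n\sim\mathcal N(0,I_d)$ and $V_t^n\sim\mathcal N(0,(\Sigma-gg^\top)\otimes I_d)$ are independent. The position block of $V_t^n$ is zero.

Let $\mathrm{sg}(q)=q/|q|$, with $\mathrm{sg}(0)$ a fixed unit vector. Put
$$x_t=\hat\xi_t^1,\qquad q_t=(Ax_{t-1})_1,\qquad s_t=\mathrm{sg}(q_t),$$
and let $n_t$ be the index minimizing $s_t\cdot Z_t^n$. We write $x_{t,i}$ for the $i$th block of $x_t$.

Given $\mathcal F_{t-1}$, the vector $Z_t^{n_t}$ equals $-Ms_t$ plus an independent standard Gaussian vector in $s_t^\perp$. Here $M$ is the maximum of $N$ independent standard normal variables. The variables $V_t^{n_t}$ and $w_t$ keep their unconditional laws, and the three are conditionally independent.

Let $m=\mathbb EM$. Then $c\le m\le C\sqrt{\log3N}$, and $m\to\infty$ as $N\to\infty$. The Gaussian Poincaré inequality gives $\operatorname{Var}M\le1$.

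Thus $\zeta_t=\omega_t^{n_t}+m\,g\otimes s_t$ is a martingale difference, and it is conditionally sub-Gaussian with scale $C\sqrt{\log3N}$. We define the *defect* $\rho_t$ by
$$x_t=Ax_{t-1}-m\,g\otimes s_t+\zeta_t+\rho_t.\tag{9}$$
Without $\zeta_t$ and $\rho_t$, this is a relay feedback system. A cloud is *collapsed* if all its points coincide. If $\Xi_{t-1}$ is collapsed and only particle $n_t$ is selected at time $t$, then $\rho_t=0$.

We work at a scale $r\ge r_0$, where
$$\varepsilon=\frac1{1000k},\qquad r_0=C_0(\log3N)^{4/\varepsilon},\qquad\ell=r^\varepsilon,$$
and $C_0$ is large. In particular $\log3N\le\ell^{1/4}$. The symbols $O$ and $o$ refer to $r\to\infty$ and are uniform over all $N$ with $r_0\le r$. Finally, let $\psi(q)=\min(1,|q|^{-3/4})$.

### 5.2 Preliminary results: A lost filter is a relay system

**Lemma 6.**

1. *Let $a_n\in\mathbb R$, and let the $Z_n$ be independent standard normal variables. The two smallest of the numbers $a_n+Z_n$ are within $\delta$ of each other with probability at most $C\delta\sqrt{\log3N}$.*
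2. *Let $D\ge2$. Given $\mathcal F_{t-1}$, the probability of selecting a particle whose residual is at least $D$ and is not the smallest residual is at most $C\log^2(3ND)/D$.*

*Proof.* (1) The gap exceeds $\delta$ with probability $\sum_n\mathbb P(E_n)$, where the events
$$E_n=\Big\{a_n+Z_n+\delta<\min_{i\ne n}(a_i+Z_i)\Big\}$$
are disjoint. This sum equals one at $\delta=0$. Its derivative in $\delta$ is $\sum_n\mathbb E[Z_n1_{E_n}]\ge-\mathbb E\max_n|Z_n|$.

(2) Put $\Lambda=\log(3ND)$ and $\delta=4\Lambda/D$. We may assume that $D/\Lambda^2$ is large. A particle whose residual is at least $D$ and exceeds the minimum by at least $\delta$ has normalized weight at most $(3ND)^{-2}$. Such a particle is selected with probability at most $1/D$.

It remains to bound the probability that all residuals exceed $D/2$ and the two smallest are within $\delta$. Conditionally also on $(w_t,z_t)$, we have $R_t^n=|a_n+g_1Z_t^n|$ for fixed vectors $a_n$. Except with probability $1/D$, all $|Z_t^n|^2$ are at most $C\Lambda$. On the event under consideration we then have
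$$R_t^n=|a_n|+g_1\,\mathrm{sg}(a_n)\cdot Z_t^n+O(\Lambda/D),$$
and part 1 applies. ∎

**Lemma 7.** *Let $j_0=1000k$. For $r\ge r_0$ and any initial cloud, there is an event $\Omega_r$ of probability at least $1-r^{-100}$ on which the following hold for all $t\le r^3$.*

1. *All of $|z_t|$, $|Z_t^n|$ and $|\omega_t^n|$ are at most $\ell^{1/2}$, and $|\sum_{u=t'+1}^t\zeta_u|\le\ell\sqrt{t-t'}$ for all $t'<t$.*
2. *If $t\ge j_0$ and $|\Xi_t|\ge r^{1/2}$, the cloud is collapsed at some time in $(t-j_0,t]$. Hence $\operatorname{diam}\Xi_t\le\ell$.*
3. *Suppose that $\operatorname{diam}\Xi_0\le\ell$ and that $|x_u|\ge r^{1/2}$ for all $u<t$. Then $\operatorname{diam}\Xi_t$, $|\rho_t|$ and $|x_t-Ax_{t-1}|$ are $O(\ell)$, and*
$$\sum_{u\le t}|\rho_u|\le\ell^4\Big(1+\sum_{u\le t}\psi(q_u)\Big).\tag{10}$$

*Moreover, suppose that $\Xi_0$ is collapsed and that $\sigma\le r^3$ is a stopping time such that, on $\Omega_r$, the hypothesis of item 3 holds with $t=\sigma$. Then*
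$$\mathbb E\Big[1_{\Omega_r}\sum_{u\le\sigma}|\rho_u|\Big]\le\ell^4\,\mathbb E\sum_{u\le\sigma}\psi(q_u).\tag{11}$$

*Proof.* Item 1 follows from sub-Gaussian tail bounds and a union bound.

For item 2, follow the ancestors of a point of $\Xi_t$ with norm at least $r^{1/2}$. By item 1, they have norm at least $cr^{1/2}$ during $(t-j_0,t]$. By (3), among any $k$ consecutive times in this window, there is one at which the ancestor has residual at least $r^{1/3}$.

If the cloud is not collapsed at that time, the event of Lemma 6(2) occurs with $D=r^{1/3}$. This event has conditional probability at most $r^{-1/5}$. If there is no collapse in the window, it must occur at least 1000 times. The probability that this happens in some window is at most $r^32^{j_0}r^{-200}$.

The $O(\ell)$ bounds in item 3 follow from items 1 and 2. To prove (10), let $\mathcal M_t$ be the event on which all of the following hold:

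- $\operatorname{diam}\Xi_{t-1}\le\ell^{3/2}$;
- $|z_t|$ and all the $|Z_t^n|$ and $|\omega_t^n|$ are at most $\ell^{1/2}$;
- either $\Xi_t$ is not collapsed, or $\Xi_{t-1}$ is collapsed and $\rho_t\ne0$.

We claim that
$$\mathbb P(\mathcal M_t\mid\mathcal F_{t-1})\le\ell^2\psi(q_t).\tag{12}$$
This is trivial if $|q_t|\le\ell^2$. Otherwise, on $\mathcal M_t$ all residuals exceed $|q_t|/2$, and Lemma 6(2) bounds the probability of selecting a particle other than the closest one. If $\Xi_{t-1}$ is collapsed, we also have
$$R_t^n=|q_t|+s_t\cdot(g_1Z_t^n-w_{t,1}-z_t)+O(\ell/|q_t|).$$
Lemma 6(1) then bounds the probability that the closest particle is not $n_t$ by $C\ell^{9/8}/|q_t|$. This proves (12).

By (12), $\exp\{\sum_{u\le t}(1_{\mathcal M_u}-2\ell^2\psi(q_u))\}$ is a supermartingale. So, except with probability $e^{-\ell}$,
$$\sum_{u\le t}1_{\mathcal M_u}\le\ell+2\ell^2\sum_{u\le t}\psi(q_u)\qquad\text{for all }t.$$
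In the situation of item 3, $\rho_u\ne0$ with $u\ge2$ implies $\mathcal M_{u-1}\cup\mathcal M_u$. If $\Xi_0$ is collapsed, $\rho_1\ne0$ implies $\mathcal M_1$. This gives (10), and (11) follows from (12) by optional stopping. ∎

**Lemma 8.** *In the situation of Lemma 7(3), let $h\ge\ell^2$ and let $e$ be a unit vector. Let $I\subset[1,t-1]$ be an interval of integers on which $e\cdot x_{u,i}\ge h$. If $|I|\le h^{3/4}$, or if $i\ge2$ and $|I|\le h^3$, then $\sum_{u\in I}\psi(q_u)\le C$.*

*Proof.* We have $q_u=x_{u,1}+O(\ell)$, which settles the case $i=1$.

If $i\ge2$, then $e\cdot x_{u,i-1}$ increases by at least $h/2$ per step on $I$. So $I$ consists of at most five points and at most two intervals, on each of which $\pm e\cdot x_{u,i-1}\ge h$. By induction, $I$ splits into boundedly many points and intervals, such that on each interval $e\cdot x_{u,1}$ is monotone with steps of size at least $h/2$. The sum is therefore at most $C+C\sum_{j\le h^3}(hj)^{-3/4}\le C$. ∎

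### 5.3 Proof of Lemma 1

#### 5.3.1 An escaping region for the relay equation

Let $\iota\in\{-1,1\}$. A *relay solution* is a Lipschitz path $y=(p,p',\dots,p^{(k-1)})$ in $(\mathbb R^d)^k$ such that, almost everywhere, $|p^{(k)}|\le1$ and $p^{(k)}=\iota\,\mathrm{sg}(p)$ whenever $p\ne0$. Let
$$\nu(y)=\max_i|y_i|^{1/(k-i+1)}.$$
This function is homogeneous of degree one under the dilations $y_i\mapsto r^{k-i+1}y_i$.

**Lemma 9.** *Let $k\ge2$ and $(k,\iota)\ne(2,-1)$. There are a dilation-invariant set $U$ with non-empty interior and constants $c_1\in(0,1)$ and $T$ with the following property. Let $y$ be a relay solution on $[0,t_*]$, where $t_*\le T$, such that $y(0)\in U$, $\nu(y(0))=1$ and $\nu(y)\le2$ throughout. Then $t_*<T$ and $\nu(y)\ge c_1$ throughout. If $\nu(y(t_*))=2$, then $y(t_*)$ lies in the interior of $U$.*

*Proof.* We first construct continuous functions $F$ and $\mathcal H$, homogeneous of degrees $k+1$ and $k$, such that along relay solutions
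$$\mathcal H'=0,\qquad F'\ge|p|-\mathcal H.\tag{13}$$
Put
$$T_i=(-1)^ip^{(i)}\cdot p^{(k-i)},\qquad F_i=(-1)^ip^{(i)}\cdot p^{(k-1-i)}.$$
Then $F_i'=T_i-T_{i+1}$ and $T_0=\iota|p|$.

For odd $k$, take $\mathcal H=0$ and $F=\frac\iota2\sum_{i=0}^{k-1}F_i$. Since $T_k=-T_0$, we get $F'=|p|$.

For even $k$, take
$$\mathcal H=|p|+\frac\iota2\sum_{i=1}^{k-1}T_i,\qquad F=\frac\iota2\sum_{i=0}^{k-2}(k-1-i)F_i.$$
The derivative of $\sum_{i=1}^{k-1}T_i$ telescopes to $-2p'\cdot p^{(k)}$, which equals $-2\iota|p|'$ almost everywhere. Hence $\mathcal H'=0$. Moreover,
$$F'=\frac\iota2\Big\{(k-1)T_0-\sum_{i=1}^{k-1}T_i\Big\}=\frac{k+1}2|p|-\mathcal H.$$

There is a point $y^\circ$ with $F(y^\circ)>0$ and $\mathcal H(y^\circ)\le0$. With $e$ a unit vector and all unlisted coordinates zero, one can take:

- for odd $k$: $p=e$ and $p^{(k-1)}=\iota e$;
- for even $k\ge4$: $p=e$, $p'=2e$ and $p^{(k-1)}=\iota e$;
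- for $(k,\iota)=(2,1)$: $p=e$ and $p'=2e$.

For $\eta\in(0,2]$, consider the paths on a time interval of length one with $|p^{(k)}|\le1$ and $\eta\le\max\nu\le2$. Let $\gamma(\eta)$ be the infimum of $\int|p|$ over these paths. It is positive by the Arzelà–Ascoli theorem, because $p\equiv0$ forces $\nu\equiv0$.

Let $C_F$ be such that $|F|\le C_F\nu^{k+1}$. Choose $\beta$, $c_1$ and an integer $T$ with
$$0<\beta<\min\Big\{\frac{\gamma(2)}{2^{k+1}},\frac{F(y^\circ)}{\nu(y^\circ)^{k+1}}\Big\},\qquad c_1=\Big(\frac\beta{2C_F}\Big)^{1/(k+1)},\qquad T>\frac{2^{k+1}C_F}{\gamma(c_1)}.$$
Let
$$U=\big\{F\ge\beta\nu^{k+1},\ \ \mathcal H\le\beta\nu^k/(2T)\big\}.$$
The point $y^\circ$ is interior to $U$.

For a solution as in the statement, (13) gives $F(y(t))\ge\beta/2+\int_0^t|p|$. Hence $\nu\ge c_1$. If $t_*=T$, we would get $F(y(T))\ge T\gamma(c_1)>2^{k+1}C_F$, which is impossible.

Taylor's formula gives $\nu(y(t))\le1+t$. So if $\nu(y(t_*))=2$, then $t_*\ge1$ and $F(y(t_*))\ge\gamma(2)>2^{k+1}\beta$. Also $\mathcal H(y(t_*))\le\beta/(2T)$. Both inequalities defining $U$ are thus strict at $y(t_*)$. ∎

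#### 5.3.2 Doubling the error

**Lemma 10.** *Assume (L). There are sets of clouds $\mathcal U_r$, $r\ge r_0$, such that:*

1. *for some $x^\circ$ with $|x^\circ|\le r^{k+1}$, every cloud contained in $B(x^\circ,\ell/2)$ belongs to some $\mathcal U_{r'}$ with $r'\ge r$;*
2. *if $\Xi_0\in\mathcal U_r$, there is a bounded stopping time $\sigma\ge1$ such that, with probability at least $1-r^{-1/50}$, the clouds $\Xi_0,\dots,\Xi_\sigma$ avoid $B(r^{1/2}/2)$ and $\Xi_\sigma\in\mathcal U_{r'}$ for some $r'\ge2r$.*

*Proof.* Put $b=mg_k$. Every cloud in $\mathcal U_r$ is required to have diameter at most $r^\varepsilon$. The other conditions concern its first point $x$.

**Case $b\ne0$.** Let $\iota=-\operatorname{sign}b$. Lemma 9 applies because of (L). We require that $x/|b|\in U$ and $\nu(x/|b|)=r$. For item 1, take $x^\circ/|b|$ to be the dilate with $\nu=2r$ of a fixed interior point of $U$.

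For item 2, put
$$y^r_i(t/r)=\frac{x_{t,i}}{|b|\,r^{k-i+1}},$$
and interpolate linearly. Let $\sigma$ be the first time $t$ at which $\nu(y^r(t/r))\notin(c_1/2,2)$ or $t\ge Tr$. For $u<\sigma$ we have $|x_u|\ge cr$, so Lemma 7(3) applies on $\Omega_r$.

Let $L=\lfloor r^{1/(10k)}\rfloor$. Given $u<\sigma$, choose $i$ maximizing $|x_{u,i}|L^{2i}$. Then $|x_{u,i}|\ge cr^{4/5}$. During the next $L$ steps before $\sigma$, this block changes by at most $C|x_{u,i}|/L+C\ell L^k$. Lemma 8, with $h=r^{1/2}$, therefore applies to each window of length $L$. By (10),
$$\sum_{u\le\sigma}|\rho_u|\le C\ell^4r/L=o(r).$$
By (9) and Lemma 7, uniformly on $[0,\sigma/r]$,
$$y_i^r(t)=y_i^r(0)+\int_0^ty_{i+1}^r(u)\,du+o(1)\quad(i<k),\qquad y_k^r(t)=y_k^r(0)+\iota\int_0^ts_{\lceil ru\rceil}\,du+o(1).$$

Take any sequence $r\to\infty$, with any admissible values of $N$, initial clouds in $\mathcal U_r$ and outcomes in $\Omega_r$. Along a subsequence, $\sigma/r\to t_*$ and $y^r$ converges uniformly. The rescaled $q_u$ converge to the first block $p$ of the limit, so the limit is a relay solution satisfying the hypotheses of Lemma 9.

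That lemma excludes stopping at the lower level or at time $T$. Thus, far enough along the subsequence, $\nu(y^r(\sigma/r))\ge2$ and $y^r(\sigma/r)\in U$. Since the sequence was arbitrary, this holds on $\Omega_r$ for all large $r$. The same argument gives $\sigma\ge r/2$, so $\operatorname{diam}\Xi_\sigma\le\ell$ by Lemma 7(2). This proves item 2.

**Case $b=0$.** Fix a unit vector $e$ and require that $|e\cdot x_k|\ge r$. Item 1 holds with $x^\circ=(0,\dots,0,2re)$.

For item 2, put
$$\sigma=\lceil r^{2.05}\rceil,\qquad h=r^{0.95},\qquad L=\lfloor h^2/\ell^4\rfloor,$$
$$S_t=e\cdot\Big(x_{0,k}+\sum_{u\le t}\zeta_{u,k}\Big),\qquad\bar S_t=e\cdot x_{0,k-1}+\sum_{u<t}S_u.$$
Since $g_k=0$, the increments of $S$ are i.i.d., and each is the sum of a $\mathcal N(0,\Sigma_{kk})$ variable and an independent variable. So for $t\ge2$, the density of $S_t$ is at most $Ct^{-1/2}$, and that of $(S_t,\bar S_t)$ is at most $Ct^{-2}$.

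On $\Omega_r$ we have $|S_t|>h$ for $t\le r^2/\ell^4$. Hence
$$\mathbb P\big(\Omega_r,\ \exists j:\ |S_{jL}|\le h,\ |\bar S_{jL}|\le h^3\big)\le\sum_{jL>r^2/\ell^4}\frac{Ch^4}{(jL)^2}\le C\ell^8r^{-0.1}.$$
Also $\mathbb P(|S_\sigma|\le3r)\le Cr^{-0.025}$. We work on $\Omega_r$ with these two events removed, which has probability at least $1-r^{-1/50}$.

We show by induction that $\sum_{u\le t}|\rho_u|\le r^{0.2}$ for all $t\le\sigma$. As long as this bound holds,
$$e\cdot x_{u,k}=S_u+O(r^{0.2}),\qquad e\cdot x_{u,k-1}=\bar S_u+O(r^{2.25}).$$
On each block $[jL,(j+1)L)$, the walk $S$ varies by at most $h/\ell$. If $|S_{jL}|\le h$, then $\bar S$ varies by at most $2hL=o(h^3)$. So, with a sign that is constant on the block, either $\pm e\cdot x_{u,k}\ge h/2$ throughout or $\pm e\cdot x_{u,k-1}\ge h^3/2$ throughout. In particular $|x_u|\ge h/2$.

There are $O(\ell^4r^{0.15})$ blocks. At the next time step, Lemma 8 and (10) thus bound the sum of the defects by $C\ell^8r^{0.15}\le r^{0.2}$. This closes the induction.

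Finally, $|e\cdot x_{\sigma,k}|\ge2r$ and $\operatorname{diam}\Xi_\sigma\le\ell$, so $\Xi_\sigma\in\mathcal U_{2r}$. ∎

#### 5.3.3 Proof of the lemma

Here constants may depend on $K$. With probability at least $c$, a point of $B(K)$ has a child whose norm and residual are at most $C$. This child is selected with probability at least $c/N$. So, with probability at least $cN^{-k}$, the clouds $\Xi_0,\dots,\Xi_{k-1}$ all meet $B(C)$. Lemma 3, with $D$ a large multiple of $\sqrt{\log3N}$, then gives
$$\mathbb P\big(|\Xi_k|\le C\sqrt{\log3N}\big)\ge cN^{-k}.$$

Let $r$ be a large constant multiple of $r_0$, and let $x^\circ$ be as in Lemma 10. On the above event, $\Xi_{k+1}$ is contained in $B(x^\circ,\ell/2)$ with conditional probability bounded below:

- under (B), require that $|\omega_{k+1}^n-x^\circ|\le1$ for all $n$;
- under (G), require that $|w_{k+1}+x^\circ|\le1$ and $\max_n|W_{k+1}^n|\le C\sqrt{\log3N}$, which has probability at least $\exp(-Cr^{2k+2})$.

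Now iterate Lemma 10(2). The probability that some stage fails is at most $\sum_{j\ge0}(2^jr)^{-1/50}\le1/2$. If no stage fails, all subsequent clouds avoid $B(r^{1/2}/2)\supset B(K)$. ∎

### 5.4 Proof of Proposition 1

Constants may now depend on $N$. For $d=1$ and under (G), the proof of Theorem 1 uses only the following properties of the algorithm.

1. Given the weighted particles, each resampled particle has law $\hat\eta_t^N$.
2. The arrays $(Z_t^n)_n$ and $(V_t^n)_n$ are independent of each other, of the past and of the data, and their entries have the stated Gaussian laws.
3. The law of $(Z_t^n)_n$ is symmetric and does not depend on $t$, and $m=\mathbb E\max_nZ_t^n>0$.
4. The bound of Lemma 6(1) holds for the numbers $a_n\pm Z_t^n$, with a constant depending on $N$.

For SQMC, properties 1 and 2 hold because scrambled points are uniform and their coordinates are scrambled independently. Nested uniform scrambling is invariant under $u\mapsto1-u$, which gives the symmetry.

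After scrambling, two distinct coordinate values have a bounded joint density on $(0,1)^2$. Hence $Z_t^n\pm Z_t^{n'}$ has a bounded density for $n\ne n'$. This gives $m>0$ and, by a union bound over pairs, property 4.

The Markov chain is now $(\Xi_t,x_t^\star)$, and all the estimates are uniform in $x_t^\star$. ∎

### 5.5 Proof of Lemma 2

#### 5.5.1 A drift criterion and the first two cases

We use a drift condition with state-dependent steps, in the spirit of Meyn and Tweedie (1994). Let $\mathcal V\ge0$ be a function of the cloud. Suppose that, whenever $\mathcal V(\Xi_0)>0$, there is a bounded stopping time $\sigma\ge1$ with
$$\|\mathcal V(\Xi_\sigma)+\sigma\|_2\le\mathcal V(\Xi_0).\tag{14}$$
Iterate these stopping times until $\mathcal V=0$, obtaining times $\sigma_i$. By Minkowski's inequality, $(\mathcal V(\Xi_{\sigma_i})+\sigma_i)^2$ is a supermartingale. Hence the hitting time of $\{\mathcal V=0\}$ has $L^2$ norm at most $\mathcal V(\Xi_0)$.

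It is therefore enough to verify (14) for a function $\mathcal V\le N(1+|\Xi|^2)$ that vanishes only if $|\Xi|\le(\log N)^C$.

*Spectral radius less than one.* Choose a norm $|\cdot|_A$ for which $A$ is a contraction with ratio $\lambda<1$. Then
$$\big\||\Xi_1|_A\big\|_2\le\lambda|\Xi_0|_A+C\sqrt{\log N}.$$
For large $N$, (14) holds with $\sigma=1$ and $\mathcal V=|\Xi|_A1_{\{|\Xi|_A>\log N\}}$.

*The case $k=1$.* Let $r=|\Xi_0|>(\log N)^2$. Consider the particle that maximizes $-\mathrm{sg}(\hat\xi_0^n)\cdot Z_1^n$. Let $M$ be this maximum, and let $Z_\perp$ be the transverse part of its noise. Its residual is at most
$$R=\max(r-g_1M,\ g_1M,\ r/2)+g_1|Z_\perp|+|w_1|+|z_1|.$$
Let $Y$ be the largest squared residual of a selected particle minus the smallest squared residual. Then $\mathbb P(Y>u)\le N^2e^{-u/2}$, and $|\Xi_1|\le R+Y/r+|z_1|$.

The event $\{g_1M>r/2\}$ contributes $O(1)$ to $\|R\|_2$, and $\operatorname{Var}M\le1$. Therefore $\||\Xi_1|\|_2\le r-g_1m+C$. For large $N$, (14) holds with $\sigma=1$ and $\mathcal V=|\Xi|1_{\{|\Xi|>(\log N)^2\}}$.

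#### 5.5.2 An energy identity for $k=2$

Now let $k=2$ and $\Sigma_{12}>0$. Write $x=(p,v)$, $a=mg_1$ and $b=mg_2$, so that $ab=m^2\Sigma_{12}$. We have
$$\mathbb E\big[|\zeta_{t,2}|^2\mid\mathcal F_{t-1}\big]\le v_\star:=d\Sigma_{22}+\mathbb E|w_{1,2}|^2.$$
Take $N$ so large that $b\ge1$ and $ab\ge2v_\star+2$. Note that $a,b\le\ell^{1/2}$. With $q=p+v$, define
$$E=\frac{|v|^2}2+b|p|,\qquad\tilde E=E+\frac b2\,v\cdot\mathrm{sg}(p),\qquad\chi=\frac14(|q|-|p|)\,|\mathrm{sg}(q)-\mathrm{sg}(p)|^2.$$
The correction in $\tilde E$ is the usual one for the symplectic Euler scheme (Hairer et al., 2006).

Suppose that Lemma 7(3) applies at time $t$, and that $x_{t-1}=(p,v)$ with $|v|\le3r$. Omitting the index $t$ on the right, (9) gives
$$\begin{aligned}
\tfrac12|v_t|^2&=\tfrac12|v|^2-b\,s\cdot v+\tfrac12b^2+(v-bs)\cdot\zeta_2+\tfrac12|\zeta_2|^2+O(r|\rho|),\\
|p_t|&=|q|-a+s\cdot\zeta_1+O\big(|\rho|+\ell^2\psi(q)\big),\\
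v_t\cdot\mathrm{sg}(p_t)&=v\cdot s-b+s\cdot\zeta_2+O\big(|\rho|+r\ell\psi(q)\big).
\end{aligned}$$
Since $|q|-|p|-v\cdot\{s+\mathrm{sg}(p)\}/2=\chi$, we obtain
$$\begin{aligned}
\tilde E(x_t)-\tilde E(x_{t-1})={}&-ab+\tfrac12|\zeta_{t,2}|^2+b\chi(x_{t-1})\\
&+(v_{t-1}-\tfrac b2s_t)\cdot\zeta_{t,2}+b\,s_t\cdot\zeta_{t,1}+O\big(r|\rho_t|+r\ell^2\psi(q_t)\big).
\end{aligned}\tag{15}$$

The term $-ab$ dissipates energy. The term $b\chi$ can offset this dissipation when the position error passes close to zero. With $y=p+v/2$, we have
$$|\chi|\le|v|\min\big(1,|v|^2/|y|^2\big).\tag{16}$$
Moreover, $\chi$ changes sign when $y$ is reflected in the hyperplane $v^\perp$, since this reflection exchanges $|p|$ and $|q|$ and preserves the angle between $p$ and $q$. The next lemma uses this symmetry.

#### 5.5.3 Passing near the target

Every random variable whose first or second moment is used below has $L^4$ norm at most $r^{10}$. Indeed, $|\Xi_0|\le r^2$, the time horizons are at most $r$, and $\|A^t\|\le C(1+t)$. By Hölder's inequality, events of probability $O(r^{-100})$ contribute $O(r^{-30})$ to these moments. These contributions are absorbed in the estimates without further mention.

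**Lemma 11.** *Suppose that $\operatorname{diam}\Xi_0\le\ell$, $r/2\le|v_0|\le2r$ and $r^{7/4}/4\le|p_0|\le r^{7/4}$. Let $L=\lceil10r^{3/4}\rceil$. Then*
$$\mathbb E\sum_{t<L}\psi(q_{t+1})\le r^{-1/20},\qquad\Big|\mathbb E\sum_{t<L}\chi(x_t)\Big|\le r^{19/20}.$$

*Proof.* On $\Omega_r$, induction and Lemma 7(3) give $v_t=v_0+O(\ell L)$ for $t\le L$. By Lemma 8 and (10), $\sum_{t\le L}\psi(q_t)\le C$ and $\sum_{t\le L}|\rho_t|\le C\ell^4$.

*A comparison path with independent inputs.* Let $\bar x$ be the deterministic solution of (9) with $\zeta=\rho=0$ and $\bar x_0=x_0$. Let $\bar q_t$ and $\bar s_t$ be the corresponding values of $q_t$ and $s_t$. Choose $\mathcal F_{t-1}$-measurable orthogonal matrices $O_t$ with $O_ts_t=\bar s_t$ and $\|O_t-I_d\|=|s_t-\bar s_t|$. Define $\tilde x_0=x_0$ and
$$\tilde x_t=A\tilde x_{t-1}+g\otimes O_tZ_t^{n_t}+V_t^{n_t}-w_t.$$
Given $\mathcal F_{t-1}$, the triple $(O_tZ_t^{n_t},V_t^{n_t},w_t)$ has a deterministic product law. So all these inputs are mutually independent, and $\mathbb E\tilde x_t=\bar x_t$.

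Remove from $\Omega_r$ an event of probability $r^{-100}$, so that the centred inputs satisfy the partial sum bound of Lemma 7(1). Then $|\tilde x_t-\bar x_t|\le C\ell r^{9/8}$ on $\Omega_r$. For each of the paths $x$, $\bar x$ and $\tilde x$, both $p$ and $p+v$ advance by at least $r/4$ per step in the direction of $v_0$, and move by at most $3r$ per step.

As long as $|x_u-\bar x_u|\le\ell^2r^{9/8}$ for $u<t$, we have
$$\sum_{u\le t}|s_u-\bar s_u|\le\sum_{u\le L}\min\Big(2,\frac{C\ell^2r^{9/8}}{|\bar q_u|}\Big)\le\ell^3r^{1/8}.$$
It follows that
$$|x_t-\tilde x_t|\le CL\sum_{u\le t}\big(\ell|s_u-\bar s_u|+|\rho_u|\big)\le\delta:=C\ell^4r^{7/8}.$$
By induction, these bounds hold on $\Omega_r$ for all $t\le L$.

*Times far from the origin.* Let $I=\{t<L:|\bar p_t|\le\ell^3r^{9/8}\}$. This set is deterministic, $|I|\le C\ell^3r^{1/8}$, and all its elements exceed $cr^{3/4}$.

For $t\notin I$, the vectors $p_t$, $p_t+v_t/2$ and $q_{t+1}$ have norm at least $|\bar p_t|/2$ on $\Omega_r$. These times contribute $O(r^{-3/32})$ to the sum of $\psi$. By (16), they contribute at most $Cr^3\sum_{t\notin I}|\bar p_t|^{-2}=O(r^{7/8})$ to the sum of $|\chi|$.

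*Times near the origin.* Fix $t\in I$. Condition on $\tilde v_t$ and on all inputs other than the $V_u^{n_u}$. Then $\tilde p_t$ is Gaussian with covariance $\varsigma^2I_d$, where
$$\varsigma^2=(\Sigma_{22}-g_2^2)\,\frac{t(t^2-1)}{12}\ge cr^{9/4}.$$
Let $f$ be the conditional density of the component of $\tilde p_t+\tilde v_t/2$ along $\tilde v_t$. For $u>0$,
$$|f(u)-f(-u)|\le\min(u,\varsigma)/\varsigma^2\le u^{1/2}\varsigma^{-3/2}.$$
The antisymmetry of $\chi$ and (16) now give
$$\sum_{t\in I}|\mathbb E\chi(\tilde x_t)|\le C|I|\,r^{5/2}(r^{9/8})^{-3/2}\le C\ell^3r^{15/16}.$$

Let $n^\circ_t=\min(|\tilde p_t|,|\tilde p_t+\tilde v_t|)$, and let $\mathcal B$ be the event that $n^\circ_t\le r^{15/16}$ for some $t\in I$. The Gaussian density bound gives $\mathbb P(\mathcal B)\le C\ell^3r^{-1/16}$.

On $\Omega_r\cap\mathcal B$, the sum of $\psi$ is $O(1)$. By (16), the sums of $|\chi(x_t)|$ and of $|\chi(\tilde x_t)|$ are $O(r)$.

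On $\Omega_r\setminus\mathcal B$, the times in $I$ contribute $O(\ell^3r^{1/8-45/64})$ to the sum of $\psi$. Also, the inequality $|\mathrm{sg}(p)-\mathrm{sg}(p')|\le2|p-p'|/|p'|$ gives
$$\sum_{t\in I}|\chi(x_t)-\chi(\tilde x_t)|\le C\delta r\sum_{t\in I}\frac1{n^\circ_t}\le C\delta r\Big(r^{-15/16}+\frac{\log r}r\Big)\le C\ell^4r^{15/16}.$$
Adding these estimates proves the lemma. ∎

#### 5.5.4 Verification of the drift condition for $k=2$

Let $E^*(\Xi)=\max_nE(\hat\xi^n)$. Let $\mathcal P$ be the set of clouds collapsed at a point with $|p|\ge(2E)^{7/8}/4$. Put $\mathcal V=0$ if $E^*\le r_0^2/2$. Otherwise put
$$\mathcal V=\begin{cases}\tilde E&\text{on }\mathcal P,\\2E^*&\text{on the other collapsed clouds},\\4E^*&\text{on clouds that are not collapsed.}\end{cases}$$
Then $\mathcal V\le N(1+|\Xi|^2)$ for large $N$, and $\mathcal V=0$ implies $|\Xi|\le r_0^2$. We verify (14) when $E^*(\Xi_0)=r^2/2$ with $r>r_0$.

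*Clouds that are not collapsed.* Let $\sigma$ be the first time of collapse, capped at $j_0$. On $\Omega_r$ we have $E^*(\Xi_\sigma)\le(1+o(1))r^2/2$. By Lemma 7(2), either $\Xi_\sigma$ is collapsed or $|\Xi_\sigma|<r^{1/2}$. In both cases $\mathcal V(\Xi_\sigma)\le(1+o(1))r^2$. Since $\mathcal V(\Xi_0)=2r^2$, (14) holds.

*Collapsed clouds.* Let $T=\lfloor r/\ell^2\rfloor$, and let $\tau$ be the first time at which $|p_t|\le r^{7/4}$. With $L$ as in Lemma 11, put
$$\sigma_0=\begin{cases}T&\text{if }\tau>T,\\\max(T,\tau+L)&\text{if }\tau\le T.\end{cases}$$
Let $\sigma$ be the first time of collapse at or after $\sigma_0$, capped at $\sigma_0+j_0$. Then $T\le\sigma\le2T$.

On $\Omega_r$, induction and Lemma 7(3) give $v_t=v_0+o(r)$ and $E(x_t)=(1+o(1))r^2/2$ for $t\le2T$. If $\tau\le T$, then $|v_\tau|=(1+o(1))r$, so the position moves at this speed in an almost constant direction. Hence $|p_t|\ge r^{7/4}/2$ for all $t\le\sigma$, except possibly in the window $[\tau,\tau+L)$ when $\tau\le T$.

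Together with Lemma 7(2), this shows that $\Xi_\sigma\in\mathcal P$ on $\Omega_r$. Therefore
$$\mathcal V(\Xi_\sigma)\le\tilde E(x_\sigma)=(1+o(1))r^2/2.$$
If $\Xi_0\notin\mathcal P$, then $\mathcal V(\Xi_0)=r^2$ and (14) follows.

Suppose finally that $\Xi_0\in\mathcal P$, and put $\Delta=\tilde E(x_\sigma)-\tilde E(x_0)+\sigma$. On $\Omega_r\cap\{\tau\le T\}$, the cloud $\Xi_\tau$ satisfies the hypotheses of Lemma 11. We apply that lemma at time $\tau$, on the $\mathcal F_\tau$-measurable event where $\tau\le T$ and its hypotheses hold. On $\Omega_r$, the times outside the window contribute $O(r^{-5/16})$ to the sum of $\psi$ and $O(r^{1/2})$ to the sum of $|\chi|$. Thus
$$\mathbb E\sum_{t\le\sigma}\psi(q_t)\le2r^{-1/20},\qquad\Big|\mathbb E\sum_{t<\sigma}\chi(x_t)\Big|\le2r^{19/20}.$$

Now sum (15) up to time $\sigma$. By (11) and optional stopping,
$$\mathbb E\Delta\le-\big(ab-1-\tfrac12v_\star\big)\mathbb E\sigma+C\ell^4r^{19/20}\le-\big(\tfrac32v_\star+1-o(1)\big)\mathbb E\sigma.$$
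On $\Omega_r$, (10), (15) and (16) also give $\Delta=\sum_{t\le\sigma}v_{t-1}\cdot\zeta_{t,2}+O(\ell^4r)$, with $|v_{t-1}|\le(1+o(1))r$. Hence
$$\mathbb E\Delta^2\le(v_\star+o(1))\,r^2\,\mathbb E\sigma.$$
Since $2\tilde E(x_0)=(1+o(1))r^2$, we conclude that
$$\mathbb E\big[(\tilde E(x_0)+\Delta)^2\big]\le\tilde E(x_0)^2-\big(\tfrac12v_\star+1-o(1)\big)r^2\,\mathbb E\sigma.$$
This proves (14) and completes the proof of Lemma 2. ∎
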